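# Square-Root and Linear Regret of Re-Solved Booking Limits and Bid Prices in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasin and Kumar (2013) proved that, on a single leg, booking limits and bid prices computed from the deterministic linear program (DLP) have regret $\Omega(\sqrt k)$ in the problem scale $k$ under every re-solving schedule. They conjectured the same for networks. We study networks whose DLP has a unique solution, with nesting weights that do not scale with $k$. We prove the conjectured bound under a condition that, for booking limits, is also necessary. We then show that the loss can be much larger. On a class of networks defined by a condition on the dual, which includes an open set of nondegenerate two-leg instances, bid prices have regret $\Theta(k)$ under every schedule fixed in advance. For additive bid prices taken from basic dual solutions, this also holds under every adaptive schedule. On the nondegenerate networks in this class, the best booking limit control with $N$ equally spaced solves has regret $\Theta(\sqrt{k\min\{N,k\}})$. Finally, we disprove the conjecture that the standard controls are within $O(1)$ of one another on networks under frequent re-solving.

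*Subject classifications:* revenue management; reoptimization; booking limits; bid prices; regret lower bounds.

## 1. Introduction

We consider the network revenue management (RM) problem. A firm sells products at fixed fares, each product consumes a bundle of limited resources, and requests arrive as Poisson processes. A common heuristic replaces demand by its mean, solves the resulting DLP, and turns the solution into booking limits or bid prices. The DLP is then re-solved as sales accumulate. We ask how much revenue this practice loses when demand and capacity grow in proportion to a scale $k$.

Booking limits lose $O(\sqrt k)$ without any re-solving (Cooper 2002). Examples in which re-solving lowers revenue were given by Cooper (2002) and Chen and Homem-de-Mello (2010); see also Secomandi (2008). More is known when the solution is read as acceptance probabilities. One well-timed re-solve gives $o(\sqrt k)$ (Reiman and Wang 2008). Frequent re-solving gives $O(1)$ under nondegeneracy (Jasin and Kumar 2012) and $O(\sqrt k)$ in general (Bumpensanti and Wang 2020). Suitable thresholds give $O(1)$ without nondegeneracy (Bumpensanti and Wang 2020, Vera and Banerjee 2021). Two recent papers find failures of re-solving in richer models. Li et al. (2026) obtain $\Omega(\sqrt k)$ regret from poor tie-breaking under customer choice. Chen (2026) obtains linear regret from frequent re-solving with a controlled Markov state and a degenerate LP.

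The closest work is Jasin and Kumar (2013), henceforth JK. Their Theorems 2 and 4 give an $\Omega(\sqrt k)$ lower bound for booking limits and additive bid prices on a nondegenerate single leg, whatever the schedule. Their Theorem 5 shows, for two products, that the main variants differ by $O(1)$ under frequent re-solving. They conjecture that these results extend to networks. To our knowledge, neither conjecture has been settled, and no lower bound of higher order than $\sqrt k$ is known for these re-solved controls under all schedules.

Assuming that the DLP has a unique solution and that nesting weights do not scale with $k$, we prove the following.

1. The $\Omega(\sqrt k)$ bound holds under all adaptive schedules on every *exposed* network. On every other network, booking limits achieve $o(\sqrt k)$. A nondegenerate network is exposed exactly when some fully accepted product uses a binding resource (Theorem 1).
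2. On exposed networks with a *ratchet*, the best booking limit control with $N$ equally spaced solves has regret $\Theta(\sqrt{k\min\{N,k\}})$. The order of the regret thus increases with $N$ (Theorem 2).
3. On networks with a ratchet, the bid price lower bound improves from $\Omega(\sqrt k)$ to $\Omega(k)$, the largest possible order. This holds for all fixed schedules, and for all adaptive schedules when additive bid prices come from basic dual solutions. On one nondegenerate four-leg network, it holds for additive bid prices under every adaptive schedule and every choice of optimal duals (Theorem 3).
4. All three parts of JK's Theorem 5 fail on a two-leg network (Theorem 4).

Sections 2 and 3 describe the model and the controls. Section 4 treats the square-root bound. Sections 5 and 6 give the stronger bounds for booking limits and bid prices, and §7 concludes. The theorems are proved in the appendix.

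## 2. Model, Setting, and Assumptions

### 2.1. Model

There are $m$ resources and $n$ products. Product $j$ has fare $f_j>0$ and consumes the nonzero vector $A_j\in\mathbb R^m_+$, the $j$th column of $A$. Its requests form an independent Poisson process with rate $\lambda_j>0$. In the $k$th problem, the horizon is $[0,k]$ and the initial capacity is $kC$, where $C>0$. This is JK's scaling after a change of time unit.

Let $\Lambda(t)$ and $Z(t)$ count requests and sales during $[0,t)$, and let $C(t)=kC-AZ(t)$. We write $|\cdot|$ for the $\ell_1$ norm of a vector and $\wedge$ for the componentwise minimum.

### 2.2. The Deterministic Problem

For capacity $c$ and demand $d$, the DLP and its dual are

$$J(c,d)=\max\{f'y: Ay\le c,\ 0\le y\le d\}=\min\{c'v+d'w: A'v+w\ge f,\ v,w\ge0\}.$$

We assume throughout that the DLP with data $(C,\lambda)$ has a unique optimal solution $Y$.

Put $\theta_j=Y_j/\lambda_j$. Product $j$ is *full* ($j\in J_\lambda$) if $\theta_j=1$, *fractional* ($j\in J_y$) if $0<\theta_j<1$, and *zero* ($j\in J_0$) if $\theta_j=0$. Let $I=\{i:(AY)_i=C_i\}$ be the set of binding resources. The network is *nondegenerate* if the submatrix $A_{I,J_y}$ is square and invertible. We assume nondegeneracy only where stated.

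### 2.3. Re-Solving

The *DLP at time $u$* has data $(C(u),(k-u)\lambda)$. A schedule specifies, for each $t$, the time $u(t)\le t$ of the solve that would govern a request arriving at $t$.

A schedule is *fixed* in two cases. In the first, there are nonrandom times $0=t_0<\dots<t_N=k$ with $u(t)=t_l$ on $[t_l,t_{l+1})$. In the second, $u(t)=t$. We call the latter *continuous* re-solving; it amounts to re-solving for each customer.

An *adaptive* schedule is any predictable $u(\cdot)$. That is, $u(t)$ may depend on the history before $t$ and on independent randomization. Fixed schedules are a special case. A solve made just after a sale uses right limits, which changes nothing below. Under either kind of schedule, the optimal solutions and nestings in force may be chosen in any predictable way.

### 2.4. Expected Regret

The hindsight revenue is $R_H=J(kC,\Lambda(k))$, and the regret of a control is

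$$\mathrm{Reg}=\mathbf E[R_H-f'Z(k)].$$

By concavity, $\mathbf E[R_H]\le kf'Y$, so the regret is always $O(k)$. The optimal policy has $O(1)$ regret (Bumpensanti and Wang 2020), so our lower bounds do not come from a loose benchmark.

We write $M$ and $K$ for positive constants that may change from line to line. They, and the threshold implicit in "large $k$", depend only on the network and on the bound $\rho$ below.

## 3. Control Definitions

Fix $t$ and put $u=u(t)$. Let $y$ and $(v,w)$ be optimal for the DLP at time $u$, and let $z=Z(t)-Z(u)$. Product $j$ is *open* at $t$ if a request for it would be accepted, and *closed* otherwise. Every control closes $j$ when $A_j\not\le C(t)$.

### 3.1. Booking Limits

We use the general form of Perakis and Roels (2010) and JK. A nesting is a collection of product sets $S$ with positive weights $\alpha_{S,i}$. *Booking limit control* (BLC) accepts $j$ if

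$$\alpha_{S,j}+\sum_{i\in S}\alpha_{S,i}z_i\le\sum_{i\in S}\alpha_{S,i}y_i\qquad\text{for every set $S$ in the nesting with } j\in S.$$

As in JK, the weights do not scale with $k$. Precisely, $\alpha_{S,i}/\alpha_{S,j}\le\rho$ for a constant $\rho$. *Partition booking limit control* (PBLC) accepts $j$ if $z_j+1\le y_j$.

### 3.2. Bid Prices

*Additive bid price control* (ABPC) accepts $j$ if $v'A_j\le f_j$. It uses *basic duals* if $(v,w)$ is always a vertex of the dual feasible set.

*Certainty equivalent bid price control* (CEBPC), due to Bertsimas and Popescu (2003), accepts $j$ if $J(c,d)-J(c-A_j,d)\le f_j$, where $(c,d)$ is the data at time $u$.

Suppose that $j$ is closed although $A_j\le C(t)$. Under ABPC, complementary slackness gives $y_j=0$. Under CEBPC we have $y_j<1$, since otherwise removing one unit of $j$ from $y$ shows that $J(c-A_j,d)\ge J(c,d)-f_j$. Under BLC, we can rearrange the violated inequality. In all three cases,

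$$y_j<z_j+1+\rho\,|(z-y)^+|. \tag{1}$$

## 4. The Square-Root Bound in Networks

These controls sell each fractional product until its planned quantity is nearly reached. This is costly when later demand can make that quantity too large.

For $d$ near $\lambda$, let $J^+(d)$ be the value of the DLP with data $(C,d)$ and the added constraints $y_j\ge Y_j$ for $j\in J_y$. Put $G(d)=J(C,d)-J^+(d)\ge0$.

**Definition 1.** A network is *exposed* if there is no neighborhood of $\lambda$ on which $G$ is identically zero.

**Theorem 1.**

(a) *On an exposed network, BLC, ABPC, and CEBPC satisfy $\mathrm{Reg}\ge M\sqrt k$ for large $k$, under every adaptive schedule.*

(b) *On any other network, PBLC with one re-solve at a nonrandom time has regret $O((k\log k)^{1/4})$.*

(c) *A nondegenerate network is exposed if and only if some full product uses a binding resource.*

JK's single leg with $n\ge2$ meets the condition in (c). Theorem 1 therefore contains their lower bounds and identifies exactly the networks to which the booking limit bound extends. The use of one late re-solve in (b) follows Reiman and Wang (2008).

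**Remark 1.** JK ask whether their bounds survive when mean demand is replaced by something else. Part (a) survives for any nonnegative forecast that stays within a fixed multiple of $\sqrt k$ of $(k-u)\lambda$. The constants then depend on that multiple (see §A.2).

## 5. Analysis of Booking Limit Controls

On a network, re-solving can itself cause loss. We begin with an example.

**Example 1.** There are two legs, with $C=(3,3)$, and four products.

| Product | Legs | Fare | Rate | $Y_j$ | $\theta_j$ |
|---|---|---|---|---|---|
| 1 | 1 | 4 | 1 | 1 | 1 |
| 2 | 1 and 2 | 3 | 3 | 2 | 2/3 |
| 3 | 1 | 1 | 3 | 0 | 0 |
| 4 | 2 | 1 | 3 | 1 | 1/3 |

The solution is unique and nondegenerate, with resource prices $(2,1)$.

Informally, products 3 and 4 should both stay closed after time $k/3$. However, when demand for product 1 runs low, the DLP finds spare seats on leg 1 and opens product 3. When it runs high, the DLP cuts product 2, finds spare seats on leg 2, and opens product 4. Sales cannot be undone, so each oscillation exchanges a fare of 3 for two fares of 1.

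To state the general condition, take $\theta\in(0,1)$ different from every $\theta_j$. Let $Q=\{j:\theta_j<\theta\}$ be the set of products that should be closed at time $\theta k$, and let $J_\theta=J_y\setminus Q$. Define

$$\mathcal P=\{v\ge0:\ v_i=0\ (i\notin I),\ \ v'A_j=f_j\ (j\in J_\theta),\ \ v'A_j\le f_j\ (j\in J_\lambda)\},$$

$$\mathcal V=\{v\in\mathcal P:\ v'A_j\ge f_j\ (j\in Q)\}.$$

The set $\mathcal V$ contains the optimal prices of the original DLP. Call $\delta$ a *direction at $v$* if $v+\delta$ and $v-\delta$ both lie in $\mathcal P$.

**Definition 2.** A network has a *ratchet* if, for some such $\theta$:

(i) $Q$ contains a fractional product, and every binding resource is used by a product outside $Q$;

(ii) at every $v\in\mathcal V$ there is a direction $\delta$ with $\delta'A_j\ne0$ for some full product $j$.

In Example 1, take $\theta=1/2$. Then $Q=\{3,4\}$ and $\mathcal V=\{v:v_1+v_2=3,\ v_1,v_2\ge1\}$. The direction $\delta=(1,-1)$ works at every point of $\mathcal V$, so there is a ratchet. A smaller multiple of $\delta$ works after any small change in fares, rates, and capacities.

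Directions vanish outside $I$, so (ii) implies that a full product uses a binding resource. By Theorem 1(c), *every nondegenerate network with a ratchet is exposed*.

Let $\varphi(g)=\min\{g,\sqrt g\}$. For a finite fixed schedule, let $W(a,b)$ be the sum of $\varphi(t_{l+1}-t_l)$ over the periods contained in $[a,b]$. For continuous re-solving, let $W(a,b)=b-a$.

**Theorem 2.**

(a) *On a network with a ratchet, there are $0<\sigma_1<\sigma_2<1$ such that, for large $k$, every BLC with a fixed schedule satisfies*
$$\mathrm{Reg}\ge M\,W(\sigma_1k,\sigma_2k)-\sqrt k.$$

(b) *On every network, PBLC with a fixed schedule satisfies $\mathrm{Reg}\le K\,W(0,k)$ for $k\ge1$.*

(c) *On an exposed network with a ratchet, the infimum of the regret over all BLCs with solving times $t_l=lk/N$ is*
$$\Theta\big(\sqrt{k\min\{N,k\}}\big),$$
*uniformly in $N\ge1$. Under continuous re-solving it is $\Theta(k)$.*

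On these networks, the static control has the best possible order. Re-solving once per unit of time destroys asymptotic optimality, and no nesting repairs it.

## 6. Analysis of Bid Price Controls

A booking limit eventually stops the sale of a wrongly opened product. A bid price keeps that product open until the next solve, so infrequent re-solving is no remedy.

**Example 2.** Take two disjoint copies of Example 1, and change the rate of product 1 in the second copy to $\sqrt2$. That copy has $Y=(\sqrt2,\,3-\sqrt2,\,0,\,\sqrt2)$, so $\theta_4<1/2<\theta_2$ still holds. The four-leg network is nondegenerate and has a ratchet at $\theta=1/2$.

**Theorem 3.** *For large $k$, we have $\mathrm{Reg}\ge Mk$ in each of the following cases.*

(a) *The network has a ratchet, the schedule is any fixed schedule, and the control is CEBPC or ABPC with any optimal duals.*

(b) *The network has a ratchet, the schedule is any adaptive schedule, and the control is ABPC with basic duals.*

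(c) *The network is that of Example 2, the schedule is any adaptive schedule, and the control is ABPC with any optimal duals.*

Part (c) allows every schedule and every dual choice covered by JK's Theorem 4, and it replaces $\sqrt k$ by $k$. It does not conflict with the asymptotic optimality result of Talluri and van Ryzin (1998), which assumes continuously distributed fares.

We next compare the controls with one another. Talluri and van Ryzin (1998) used a two-leg network with local and through products to show that bid prices need not be optimal. We use the same layout.

**Example 3.** Let $C=(1,2)$ and $0<\varepsilon<1/8$. A through product uses both legs and has fare 1 and rate 2. Each leg has a local product with fare $\varepsilon$ and rate $1/\varepsilon$. The DLP solution is unique and nondegenerate, with value $1+\varepsilon$.

**Theorem 4.** *In Example 3, let $k$ be an integer.*

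(a) *Under every adaptive schedule, ABPC with basic duals has expected revenue at most $9\varepsilon k$.*

(b) *Under continuous re-solving, PBLC, CEBPC, and ABPC with suitable optimal duals each have expected revenue $(1+\varepsilon)k-o(1)$.*

The three revenue differences that JK's Theorem 5 bounds by a constant are therefore of order $k$ here. Moreover, since $\varepsilon$ is arbitrary, ABPC with basic duals guarantees no positive fraction of the optimal revenue, however it is re-solved.

## 7. Concluding Remarks

The single-leg lower bound extends to all exposed networks, but it can greatly understate the loss. With two legs and a nondegenerate DLP, bid prices can lose a constant fraction of revenue under every fixed schedule. Booking limits can do the same under frequent re-solving.

Our results have three limits. First, a ratchet is sufficient for linear regret, and we do not claim that it is necessary. Second, Theorem 2 and the CEBPC case of Theorem 3 concern fixed schedules. For adaptive schedules, our lower bound for those controls is the one in Theorem 1. Third, we have not treated DLPs with several optimal solutions.

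## Appendix. Proofs

We use the error bound of Hoffman (1952): for each matrix $B$ there is a constant $K$ such that, whenever $\{x:Bx\le b\}$ is nonempty, every $x$ lies within distance $K|(Bx-b)^+|$ of that set.

The system $Ax\le kC$, $0\le x\le k\lambda$, $f'x\ge kf'Y$ has the single solution $kY$. Hence

$$|x-kY|\le K\big[(kf'Y-f'x)^++|(x-k\lambda)^+|\big]\qquad\text{whenever } x\ge0,\ Ax\le kC. \tag{2}$$

### A.1. A Tracking Lemma

Define
$$D=1+|Z(k)-kY|+\sup_{t\le k}|\Lambda(t)-t\lambda|.$$

**Lemma 1.** *For every control in §3 and every adaptive schedule, $\mathbf E[D]\le K(\mathrm{Reg}+\sqrt k)$. On every sample path, for all $t$ and $j$ and every optimal solution $y$ of the DLP at time $t$,*

$$|Z_j(t)-\lambda_j\min\{t,k\theta_j\}|\le KD,\qquad |y_j-\lambda_j(k\theta_j-t)^+|\le KD. \tag{3}$$

*Moreover, if $j$ is closed at $t$, then $t\ge k\theta_j-KD$.*

*Proof.* The vector $kY\wedge\Lambda(k)$ is feasible in hindsight, and $R_H\ge f'Z(k)$. Therefore
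$$(kf'Y-f'Z(k))^+\le f'(k\lambda-\Lambda(k))^++R_H-f'Z(k).$$
Apply (2) to $Z(k)\le\Lambda(k)$ and take expectations. Doob's inequality gives $\mathbf E\sup_t|\Lambda(t)-t\lambda|\le K\sqrt k$, and the first claim follows.

Next let $y$ be optimal at any time $u$. The vector $(Z(k)-Z(u))\wedge(k-u)\lambda$ is feasible at time $u$, and it is within $2D$ of $Z(k)-Z(u)$. Thus $x=Z(u)+y$ satisfies $f'x\ge kf'Y-KD$. Also $x\le\Lambda(u)+(k-u)\lambda$, so $|(x-k\lambda)^+|\le D$. By (2),

$$|Z(u)+y-kY|\le KD. \tag{4}$$

We claim that

$$j\text{ closed at }t\quad\Longrightarrow\quad Z_j(t)\ge kY_j-KD. \tag{5}$$

If $A_j\not\le C(t)$, then $j$ is never sold again, so $Z_j(t)=Z_j(k)\ge kY_j-D$. Otherwise (1) holds, with $u=u(t)$ and $y$ the solution in force. Since $z-y\le Z(k)-(Z(u)+y)$, inequality (4) gives $|(z-y)^+|\le KD$. Then (1) and (4) give
$$Z_j(t)=Z_j(u)+z_j\ge Z_j(u)+y_j-KD\ge kY_j-KD.$$
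This proves (5). Since $Z_j(t)\le\lambda_jt+D$, it also proves the last claim of the lemma.

Finally, $Z_j(t)\le\min\{\Lambda_j(t),Z_j(k)\}\le\lambda_j\min\{t,k\theta_j\}+D$. If no request for $j$ was refused before $t$, then $Z_j(t)=\Lambda_j(t)\ge\lambda_jt-D$. If one was refused, then (5) gives $Z_j(t)\ge kY_j-KD$. This proves the first bound in (3). The second follows from (4). ∎

### A.2. Proof of Theorem 1

**(a)** The function $G$ is piecewise linear near $\lambda$, and $G(\lambda)=0$. So $G(\lambda+\xi)=g(\xi)$ for small $\xi$, where $g$ is Lipschitz and positively homogeneous. Exposure gives a vector $\xi^\circ$ with $g(\xi^\circ)>0$.

When $\Lambda(k)/k$ is near $\lambda$, apply Hoffman's bound to the feasible set defining $J^+$. It gives
$$f'Z(k)\le kJ^+(\Lambda(k)/k)+K\sum_{j\in J_y}(kY_j-Z_j(k))^+.$$
Hence

$$R_H-f'Z(k)\ge g(\Lambda(k)-k\lambda)-K\sum_{j\in J_y}(kY_j-Z_j(k))^+. \tag{6}$$

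We may assume $\mathrm{Reg}\le\sqrt k$. Fix $\sigma$ with $\max_{j\in J_y}\theta_j<\sigma<1$. By Lemma 1 and Markov's inequality, there is a constant $K_0$ such that the event
$$B_1=\big\{|\Lambda(\sigma k)-\sigma k\lambda|\le K_0\sqrt k,\ \ Z_j(\sigma k)\ge kY_j-K_0\sqrt k\ \text{ for all }j\in J_y\big\}$$
has probability at least $1/2$. For a constant $L$, let
$$B_2=\big\{|\Lambda(k)-\Lambda(\sigma k)-(1-\sigma)k\lambda-L\sqrt k\,\xi^\circ|<\sqrt k\big\}.$$

The event $B_1$ is determined by the history before $\sigma k$, so it is independent of $B_2$. By the central limit theorem, $\mathbf P(B_2)$ has a positive limit. On $B_1\cap B_2$ and for large $k$, (6) gives
$$R_H-f'Z(k)\ge\big(Lg(\xi^\circ)-K(K_0+1)\big)\sqrt k,$$
where $K$ does not depend on $L$. Choose $L$ so that the coefficient of $\sqrt k$ is at least 1. Since $R_H\ge f'Z(k)$ on every path, (a) follows.

For Remark 1, suppose the forecast is within $b\sqrt k$ of the mean. Inequality (1) still holds. The proof of Lemma 1 then applies with $D+b\sqrt k$ in place of $D$, and the argument above is unchanged.

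**(b)** Put $b=L_0\sqrt{k\log k}$ and $s=Lb$, and re-solve at $u=k-s$. For large $L_0$, Bernstein's inequality shows that $|\Lambda(u)-u\lambda|\le b$ except with probability $O(1/k)$. The exceptional event contributes $O(1)$ to the regret, because $R_H\le Kk$. We work on its complement.

Put $d=\Lambda(u)+s\lambda$, so that $|d-k\lambda|\le b$. For large $k$ we have $G(d/k)=0$. The DLP with data $(kC,d)$ therefore has an optimal solution $x$ with $x_j\ge kY_j$ for every nonfull $j$. Since $f'x\ge f'(kY\wedge d)$, inequality (2) gives $|x-kY|\le Kb$.

Under PBLC, $Z_j(u)=\min\{\Lambda_j(u),\lfloor kY_j\rfloor\}$. Choose $L$ large, and then $k$ large.

- If $j$ is full, then $\Lambda_j(u)\le k\lambda_j-s\lambda_j+b\le\min\{x_j,k\lambda_j\}$. Hence $Z_j(u)=\Lambda_j(u)$ and $0\le x_j-Z_j(u)\le s\lambda_j$.
- If $j$ is not full, then $Z_j(u)=\lfloor kY_j\rfloor$. Hence $0\le x_j-Z_j(u)\le Kb+1\le s\lambda_j$.

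Thus $x-Z(u)$ is feasible at time $u$. By this fact and concavity,
$$f'Z(u)+J(C(u),s\lambda)\ge J(kC,d)\ge\mathbf E[R_H\mid\Lambda(u)].$$
In the last period, PBLC sells $\min\{\lfloor y_j\rfloor,\Lambda_j(k)-\Lambda_j(u)\}$ units of $j$, where $y_j\le s\lambda_j$. Its conditional expected revenue in that period is at least $J(C(u),s\lambda)-K\sqrt s$. The regret is therefore $O(\sqrt s)$.

**(c)** A solvable LP has a strictly complementary pair of optimal solutions (Goldman and Tucker 1956). Since $Y$ is unique, there are optimal prices $V$ that are positive exactly on $I$, with $V'A_j<f_j$ on $J_\lambda$, $V'A_j=f_j$ on $J_y$, and $V'A_j>f_j$ on $J_0$.

For $d$ near $\lambda$, complementary slackness with $V$ shows that the unique optimum has $y_j=d_j$ on $J_\lambda$, $y_j=0$ on $J_0$, and
$$y_{J_y}=Y_{J_y}-A_{I,J_y}^{-1}A_{I,J_\lambda}(d-\lambda)_{J_\lambda}.$$
We have $G(d)=0$ exactly when $y_{J_y}\ge Y_{J_y}$. This holds on a whole neighborhood of $\lambda$ exactly when $A_{I,J_\lambda}=0$. ∎

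### A.3. Consequences of a Ratchet

Fix $\theta$ as in Definition 2, and choose
$$\max_{j\in Q}\theta_j<\sigma_1<\sigma_2<\sigma_3<\min_{j\notin Q}\theta_j.$$
Let $q(a,b)$ be the number of sales of products in $Q$ during $[a,b)$. Let $p(t)$ be the probability that some product in $Q$ is open at $t$, and put $\underline\lambda=\min_j\lambda_j$.

Being open is predictable. The compensation formula for Poisson processes and (3) therefore give, respectively,

$$\mathbf E[q(a,b)]\ge\underline\lambda\int_a^bp(t)\,dt,\qquad q(\sigma_1k,k)\le KD. \tag{7}$$

We will obtain the lower bounds by showing that many products in $Q$ are sold after $\sigma_1k$.

Up to positive multiples, the directions at $v$ depend only on which inequalities of $\mathcal P$ are tight at $v$. So there is a finite set $\Delta$ with the following properties:

- Every $v\in\mathcal V$ has a direction that is a positive multiple of a member of $\Delta$.
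- Each $\delta\in\Delta$ has $\max_j|\delta'A_j|=1$, has $\delta'A_j=0$ on $J_\theta$, and has $\delta'A_j\ne0$ for some full $j$.

For $a\le u$, define
$$\eta(u)=C(u)-(k-u)\sum_{j\in J_\lambda}\lambda_jA_j,$$
$$X_\delta(a,u)=\sum_{j\in J_\lambda}(\delta'A_j)\big[\Lambda_j(u)-\Lambda_j(a)-\lambda_j(u-a)\big],$$
$$\psi(a,u)=\min_{\delta\in\Delta}|\delta'\eta(a)-X_\delta(a,u)|.$$

Let $\mathcal G=\{D\le\varepsilon_0k\}$. Markov's inequality gives $\mathbf P(\mathcal G^c)\le\mathbf E[D]/(\varepsilon_0k)$.

**Lemma 2.** *For a sufficiently small constant $\varepsilon_0>0$ and large $k$, the following hold on $\mathcal G$.*

(a) *At every $t\le\sigma_3k$, all products outside $Q$ are open, $A_j\le C(t)$ for all $j$, and $z_j\le y_j$ for all $j\notin Q$.*

(b) *Let $y$ and $(v,w)$ be optimal at a time $u\le\sigma_3k$. Then $v\in\mathcal V$, and every direction $\delta$ at $v$ satisfies*
$$\delta'\eta(u)=\sum_{j\in Q}(\delta'A_j)y_j. \tag{8}$$

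(c) *For such $u$ and $y$, and every $a\le u$,*
$$\psi(a,u)\le\sum_{j\in Q}y_j+q(a,u). \tag{9}$$

*Proof.* (a) Products outside $Q$ are open by the last claim of Lemma 1. By (3), up to an error of $KD$ in each coordinate,
$$C(t)\ge k(C-AY)+k\sum_{j\notin Q}\lambda_j(\theta_j-\sigma_3)A_j.$$
By Definition 2(i), each coordinate on the right is a positive multiple of $k$. This gives $A_j\le C(t)$. For $j\notin Q$, (3) also gives $y_j-z_j\ge\lambda_j(k\theta_j-t)-KD>0$.

(b) By (3), we have $y_j>0$ for $j\notin Q$ and $y_j<(k-u)\lambda_j$ for $j\notin J_\lambda$. By (4), the slack $r=C(u)-Ay$ is positive outside $I$. Complementary slackness now gives $v\in\mathcal V$.

Write
$$\eta(u)=r+\sum_{j\in Q\cup J_\theta}A_jy_j-\sum_{j\in J_\lambda}A_j\big[(k-u)\lambda_j-y_j\big].$$
If $r_i>0$, then $v_i=0$, so $\delta_i=0$. If a full product has $y_j<(k-u)\lambda_j$, then $v'A_j=f_j$, so $\delta'A_j=0$. Also $\delta'A_j=0$ on $J_\theta$. Multiplying by $\delta'$ gives (8).

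(c) Choose $\delta\in\Delta$ proportional to a direction at $v$. By (a), all requests for full products before $u$ were accepted. Therefore
$$\delta'\eta(u)=\delta'\eta(a)-X_\delta(a,u)-\sum_{j\in Q}(\delta'A_j)\big[Z_j(u)-Z_j(a)\big].$$
Combine this with (8) and $|\delta'A_j|\le1$. ∎

**Lemma 3.** *There are constants $\kappa>0$ and $h_*\ge1$, with $\kappa\sqrt{h_*}\ge2n$, such that for all nonrandom $a,u\in[0,k]$ with $u-a\ge h_*$,*
$$\mathbf P\big(\psi(a,u)\ge\kappa\sqrt{u-a}\big)\ge3/4.$$
*Moreover, $\psi(a,u)$ is independent of the requests for products in $Q$ during $[a,u)$.*

*Proof.* Each $X_\delta(a,u)$ is independent of $\eta(a)$. As $u-a\to\infty$, the variable $X_\delta(a,u)/\sqrt{u-a}$ converges to a normal law with positive variance, and the distribution functions converge uniformly. For small $\kappa$ and large $h_*$, we therefore have
$$\sup_x\mathbf P\big(|X_\delta(a,u)-x|<\kappa\sqrt{u-a}\big)\le\frac1{4\,\#\Delta}.$$
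Condition on $\eta(a)$ and take a union bound over $\Delta$. The independence claim holds because $\psi(a,u)$ depends only on the history before $a$ and on later requests for full products. ∎

### A.4. Proof of Theorem 2

**(a)** Write $W=W(\sigma_1k,\sigma_2k)$, so that $W\le k$. By Lemma 1, it suffices to show $\mathbf E[D]\ge MW$. If $\mathbf P(\mathcal G^c)>1/4$, then $\mathbf E[D]\ge\varepsilon_0k/4$ and we are done. So assume $\mathbf P(\mathcal G^c)\le1/4$.

*Step 1: the cost of one solve.* Let $u\le\sigma_2k$ be a solving time, let $h_*\le h\le u$, and put $\bar q=q(u-h,u+\sqrt h)$. We claim that

$$\mathbf E[\bar q]\ge M\sqrt h. \tag{10}$$

Fix $t\in[u,u+\sqrt h)$. For large $k$ we have $t\le\sigma_3k$. The time $u(t)$ is nonrandom and lies in $[u,t]$.

Suppose that $\mathcal G$ occurs and that all of $Q$ is closed at $t$. By Lemma 2(a), inequality (1) holds for each $j\in Q$, and $|(z-y)^+|\le\sum_{j\in Q}z_j\le\bar q$. Summing (1) over $Q$ and using (9) gives
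$$\psi(u-h,u(t))\le n+(2+n\rho)\bar q.$$
If also $\psi(u-h,u(t))\ge\kappa\sqrt h$, then $\bar q\ge\kappa_1\sqrt h$, where $\kappa_1=\kappa/(4+2n\rho)$. Lemma 3 and Markov's inequality now give
$$\frac34-\frac14\le p(t)+\frac{\mathbf E[\bar q]}{\kappa_1\sqrt h}.$$
Integrate over $t$ and use (7). This yields $\sqrt h/2\le(1/\underline\lambda+1/\kappa_1)\mathbf E[\bar q]$, which is (10).

*Step 2: adding the costs.* If $[\sigma_1k,\sigma_2k]$ contains no solving time, then $W=0$. Otherwise let $u_0$ be the first such time and put $h_0=0$.

Recursively, let $u_{r+1}$ be the first solving time in $[u_r+\max\{h_*,\sqrt{h_r}\},\ \sigma_2k]$, and put $h_{r+1}=u_{r+1}-u_r$. Stop at the index $r=\ell$ for which no such time exists.

Between $u_r$ and $u_{r+1}$, the last period contributes at most $\sqrt{h_{r+1}}$ to $W$. The other periods have total length at most $h_*+\sqrt{h_r}$. The periods counted in $W$ after $u_\ell$ have total length at most $h_*+\sqrt{h_\ell}$. Since $\varphi(g)\le g$, and $h_r\ge h_*$ for $r\ge1$,
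$$W\le h_*+K\sum_{r=1}^{\ell}\sqrt{h_r}.$$
The same bound holds under continuous re-solving, where $h_r=h_*$ for every $r\ge1$.

The intervals $[u_{r-1},u_r+\sqrt{h_r})$, for $1\le r\le\ell$, lie in $[\sigma_1k,k]$ and cover each point at most twice. By (10) and (7), $\sum_r\sqrt{h_r}\le K\mathbf E[D]$. Since $D\ge1$, we conclude that $W\le K\mathbf E[D]$.

**(b)** Under continuous re-solving the bound is just $\mathrm{Reg}=O(k)$. For a finite schedule, let $\Phi_l$ be the value of the DLP at $t_l$, so that $\Phi_0=kf'Y$ and $\Phi_N=0$.

Consider period $l$. Let $g_l$ be its length, $y$ the solution used, and $\nu$ the demand. Capacity never blocks a sale that PBLC allows, so sales are $z_j=\min\{\lfloor y_j\rfloor,\nu_j\}$. The vector $(y-z)\wedge(k-t_{l+1})\lambda$ is feasible at $t_{l+1}$. Hence
$$\Phi_l-f'z-\Phi_{l+1}\le\sum_jf_je_{jl},\qquad e_{jl}=\big(y_j-z_j-(k-t_{l+1})\lambda_j\big)^+.$$

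If $z_j=\nu_j$, then $e_{jl}\le(\lambda_jg_l-\nu_j)^+$. This bound has expectation at most $\varphi(\lambda_jg_l)\le K\varphi(g_l)$.

Otherwise $y_j-z_j<1$. Then $e_{jl}\le\min\{1,\lambda_jg_l\}$, and $e_{jl}=0$ unless $(k-t_{l+1})\lambda_j<1$. For each $j$, these terms sum over $l$ to at most 2.

Summing over periods gives $\mathrm{Reg}\le K(1+W(0,k))$. Finally, $\varphi$ is subadditive, so $W(0,k)\ge\varphi(k)\ge1$.

**(c)** For equally spaced solves, $W(0,k)=N\varphi(k/N)=\sqrt{k\min\{N,k\}}$. Also,
$$W(\sigma_1k,\sigma_2k)\ge(\sigma_2-\sigma_1)W(0,k)-2\sqrt k.$$
Part (a) gives $W(0,k)\le K(\mathrm{Reg}+\sqrt k)$, and Theorem 1(a) gives $\sqrt k\le K\,\mathrm{Reg}$. Part (b) gives the matching upper bound. The continuous case follows directly from (a) and (b). ∎

### A.5. Proof of Theorem 3

In each case we find a constant $p_0>0$ such that

$$p(t)\ge p_0-\mathbf P(\mathcal G^c)\qquad\text{for all }t\in[\sigma_1k,\sigma_2k]. \tag{11}$$

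This suffices. Indeed, (7) then gives
$$K\mathbf E[D]\ge\underline\lambda(\sigma_2-\sigma_1)k\Big(p_0-\frac{\mathbf E[D]}{\varepsilon_0k}\Big).$$
Thus $\mathbf E[D]\ge Mk$, and Lemma 1 gives a linear lower bound on the regret for large $k$.

Fix $t\in[\sigma_1k,\sigma_2k]$ and put $u=u(t)$. By Lemma 2(a), on $\mathcal G$ no product is closed for lack of capacity. In particular, every product with $y_j\ge1$ is open.

**(a)** Here $u$ is nonrandom. First suppose $u<h_*$, and take a fractional product $j\in Q$. On $\mathcal G$, (3) gives $y_j\ge\lambda_j(k\theta_j-h_*)-K\varepsilon_0k$. This is at least 1 if $\varepsilon_0$ was chosen small enough and $k$ is large. So $j$ is open on $\mathcal G$.

Now suppose $u\ge h_*$. Consider the event that $\psi(u-h_*,u)\ge2n$ and that no request for a product in $Q$ arrives during $[u-h_*,u)$. By Lemma 3, it has probability at least $p_0=\frac34e^{-|\lambda|h_*}$. On its intersection with $\mathcal G$, (9) gives $\sum_{j\in Q}y_j\ge2n$. Some product in $Q$ is then open. This proves (11).

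**(b)** Suppose that $\mathcal G$ occurs and all of $Q$ is closed at $t$. Then $v\in\mathcal V$ by Lemma 2(b), and $v'A_j>f_j$ for all $j\in Q$. Take a nonzero direction $\delta$ at $v$ and shrink it so that $v\pm\delta\in\mathcal V$.

Dual optimality and $u<k$ force $w=(f-A'v)^+$. The map $v\mapsto(f-A'v)^+$ is affine on $\mathcal V$. Hence $(v,w)$ is the midpoint of two distinct dual feasible points, so it is not a vertex. This contradiction proves (11) with $p_0=1$.

**(c)** Again suppose that $\mathcal G$ occurs and all of $Q$ is closed at $t$. Under ABPC this forces $y_j=0$ for all $j\in Q$. Both $(1,-1,0,0)$ and $(0,0,1,-1)$ are directions at every point of $\mathcal V$. By (8),
$$C_1(u)-C_2(u)=k-u,\qquad C_3(u)-C_4(u)=\sqrt2\,(k-u).$$
All four legs start with equal capacity and each sale uses whole seats, so both left sides are integers. Since $k-u>0$, this contradicts the irrationality of $\sqrt2$. Hence (11) holds with $p_0=1$. ∎

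### A.6. Proof of Theorem 4

**(a)** A dual feasible point with $v_1,v_2>\varepsilon$ stays feasible when $v$ moves slightly along $\pm(1,-1)$ and $w$ is unchanged. Every vertex therefore has $v_1\le\varepsilon$ or $v_2\le\varepsilon$.

Let $T$ be the first time a leg sells out, with $T=k$ if none does. Before $T$, some local product is always open. At most $3k$ local units can be sold, so the compensation formula gives $\mathbf E[T]/\varepsilon\le3k$.

No through sale occurs after $T$. Expected through revenue is thus at most $2\mathbf E[T]\le6\varepsilon k$. Local revenue is at most $3\varepsilon k$.

**(b)** Consider an integer state $c$ with $c_2\ge c_1\ge0$ and remaining time $s$. Suppose that

$$c_1<2s,\qquad c_2-c_1+1<s/\varepsilon. \tag{12}$$

Then the demand constraints do not bind at $c$, nor after any one feasible sale. At all these states, the DLP value is $\min\{c_1,c_2\}+\varepsilon|c_1-c_2|$. At $c$, the unique solution assigns $c_1$ units to the through product and $c_2-c_1$ units to the local product on leg 2.

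For ABPC, choose $w=0$, with $v=(1-\varepsilon,\varepsilon)$ if $c_2>c_1$ and $v=(1/2,1/2)$ if $c_2=c_1$. These duals are feasible and attain the DLP value, so they are optimal. Substituting into the definitions in §3 shows that PBLC, CEBPC, and this ABPC make the same decisions:

- Accept the through product exactly when $c_1\ge1$.
- Accept the local product on leg 2 exactly when $c_2>c_1$.
- Reject the local product on leg 1.

Starting from $(k,2k)$, this rule sells the first $k$ through requests and the first $k$ local requests on leg 2.

The event $\sup_t|\Lambda(t)-t\lambda|\le k/10$ fails with probability exponentially small in $k$. On this event, the rule gives $c_1\le(1.1k-2t)^+$ and $0\le c_2-c_1\le(1.1k-t/\varepsilon)^+$ at time $t$. For large $k$, induction over arrivals shows that (12) holds through time $3k/4$. By then both legs are sold out, and the revenue is exactly $(1+\varepsilon)k$. Revenue always lies between $0$ and $(1+\varepsilon)k$, so its expectation is $(1+\varepsilon)k-o(1)$. ∎
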